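# The Computational Cost of Maximum A Posteriori Parameter Estimation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—The parameters of a hidden Markov model are usually estimated by maximizing a multimodal likelihood or posterior density. Simulated annealing reaches the global maximum eventually. We ask how much computation any method needs, for a model with $s$ states and an arbitrary sequence of $N$ observations.

For Markov-modulated Poisson processes with counts at most $N$, we show that the answer is $N^{(1/2+o(1))s^2}$, where $o(1)\to0$ as $s\to\infty$. The upper bound is attained by an annealing algorithm. The lower bound applies to every algorithm, under the Strong Exponential Time Hypothesis. The same exponent governs posterior simulation and evaluation of the marginal likelihood, and it also holds for finite alphabets whose size grows more slowly than $s$. Even for binary data, the Exponential Time Hypothesis rules out a running time $C(s)N^{o(s^2)}$. Without any hypothesis, we show that the likelihood can have $N^{(1/2-o(1))s^2}$ separate modes.

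*Index Terms*—Bayesian estimation, computational complexity, hidden Markov models, maximum a posteriori, maximum likelihood, simulated annealing.

## I. INTRODUCTION

A hidden Markov model (HMM) explains a sequence of $N$ observations by an unobserved Markov chain with $s$ states. In most applications $N$ is much larger than $s$. The EM algorithm [2] suits this regime because each iteration takes time linear in $N$, but it is only a local method. Andrieu and Doucet [1] combined data augmentation with simulated annealing to obtain an algorithm that has the same cost per iteration and converges to the global Maximum A Posteriori (MAP) estimate. Related schemes appear in [3], [4]. These guarantees do not say how the number of iterations grows with $N$. The quantitative guarantees for spectral methods [5] and for well-initialized EM [6] require data generated by a suitably nondegenerate model.

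On the side of complexity, Abe and Warmuth [7] showed that models of fixed size can be trained in polynomial time, and that training is hard when the alphabet grows. Learning models of growing size is hard under cryptographic assumptions [8], [9], and deciding identifiability is also hard [10]. None of these results excludes an algorithm that, for each fixed model size, finds the global maximum at the price of a few EM iterations.

In this paper, we show that there is no such algorithm under the standard exponential time hypotheses [11], and we determine the true cost. For the Markov-modulated Poisson processes considered in [1], the best possible running time is $N^{\omega(s)+o(1)}$ with

$$
\tfrac12s^2-O(s^{3/2})\le\omega(s)\le\tfrac12(s+1)^2 .
$$

The exponent is asymptotically half the number of parameters. This is the cost of trying every point of a grid whose spacing is the statistical resolution $N^{-1/2}$. In the worst case, no use of the structure of the model improves on it to leading order.

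The lower bound is the main contribution. Its difficulty is that the estimator may choose any $s$-state model, so that only the data are at our disposal. Our data have three parts. The first forces every good model to resemble a prescribed automaton. The second cancels the curvature of the log-likelihood in almost $s^2$ directions, and leaves a plateau almost $N^{1/2}$ standard errors wide. The third writes a Boolean formula on this plateau.

Several ingredients come from earlier work. The upper bound combines a tempered form of the Krichevsky–Trofimov inequality [12], familiar in HMM order estimation [13], with the analysis of independence samplers in [14]. Splitting the variables of a formula into groups is a standard reduction technique [15]. Elizalde and Woods [16], following Pachter and Sturmfels [17], used competing hidden paths to create hyperplanes in parameter space, in order to count Viterbi decoding rules. The representation of polynomials by ridge functions is classical [18]. That mixture likelihoods can have arbitrarily many critical points was shown in [19].

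Section II states the model and the computational tasks. Section III gives the annealing algorithm and its running time. Section IV constructs the hard data, and Section V derives the lower bounds. Appendices A and B contain two explicit constructions, and Appendix C contains the remaining proofs.

## II. MODEL AND PROBLEM FORMULATION

### A. Model Structure

The hidden chain $r_1,\dots,r_N$ takes values in $\{1,\dots,s\}$, with initial distribution $\pi_0$ and transition probabilities $\pi_{ij}$. State $i$ emits according to $f_i$. The likelihood of $y=y_1\cdots y_N$ is

$$
p(y|\theta)=\sum_r\pi_0(r_1)f_{r_1}(y_1)\prod_{m=2}^N\pi_{r_{m-1}r_m}f_{r_m}(y_m).
$$

We consider two families, and write $d$ for the dimension of $\theta$.

- *Finite alphabet:* $f_i$ is any distribution on $\{0,\dots,A-1\}$. Here $d=s^2-1+s(A-1)$, and we set $Y=1$.
- *Poisson:* $f_i$ is Poisson with intensity $\lambda_i$. Here $d=s^2-1+s$, and we set $Y=1+\max_m y_m$.

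No assumption is made on the origin of $y$.

### B. Bayesian Model

As in [1], the priors are conditionally conjugate. The probability vectors have independent Dirichlet priors, and the intensities have independent Gamma priors. All Dirichlet parameters and Gamma shapes are at least one, so the posterior density is bounded.

The numbers $s$ and $A$ and the hyperparameters are fixed, and $N\ge2$. Unless stated otherwise, the constants $C$, $\kappa>0$ and those in $O(\cdot)$ may depend on the fixed quantities, but not on the data.

### C. Estimation Objectives

We study three tasks.

1. *MAP estimation:* return $\theta$ with $\ln p(\theta|y)\ge\max\ln p(\cdot|y)-1$. For a finite alphabet and uniform priors, this is maximum likelihood.
2. *Simulation:* return $\theta$ whose law is within $1/10$ of the posterior in total variation.
3. *Marginal likelihood:* compute $\ln p(y)$ to within $1$.

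In tasks 1 and 3, an algorithm may fail with probability $1/5$. As is usual for Monte Carlo methods, our upper bounds count arithmetic operations and random draws at unit cost. Our lower bounds concern ordinary finite-precision algorithms, which report enough digits of $\theta$ to determine its log-likelihood to within $1$.

We use the randomized versions of two hypotheses about the satisfiability of formulas in conjunctive normal form with $\nu$ variables [11].

- The *Exponential Time Hypothesis* (ETH) states that, for some $\xi>0$, clause width three cannot be decided in time $O(2^{\xi\nu})$.
- The *Strong Exponential Time Hypothesis* (SETH) states that, for every $\xi>0$, some fixed clause width cannot be decided in time $O(2^{(1-\xi)\nu})$.

## III. SIMULATED ANNEALING IN POLYNOMIAL TIME

### A. Presentation of the Algorithm

For an inverse temperature $\beta\ge1$, let $p_\beta$ be the density proportional to $p(\theta|y)^\beta$. Let $\varpi$ be the product density under which each probability vector is Dirichlet$(\frac12,\dots,\frac12)$ and each intensity has density

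$$
\frac{1}{3\sqrt{Y\lambda}}\min\{1,(Y/\lambda)^{3/2}\}.
$$

The algorithm starts from any interior point. One iteration at inverse temperature $\beta$ consists of the move of [1], followed by an independence move.

1. Draw $r\sim p(r|y,\theta)$ and $\theta'\sim p(\theta|y,r)$. Replace $\theta$ by $\theta'$ with probability $\min\{1,[p(\theta'|y)/p(\theta|y)]^{\beta-1}\}$.
2. Draw $\theta'\sim\varpi$. Replace $\theta$ by $\theta'$ with probability $\min\{1,\,p_\beta(\theta')\varpi(\theta)/[p_\beta(\theta)\varpi(\theta')]\}$.

Both moves cost $O(N)$ operations, using the recursions in [1].

### B. Running Time

**Proposition 1:** For all $y$, all $\beta\ge1$ and all interior $\theta$,

$$
p_\beta(\theta)\le B_\beta\,\varpi(\theta),\qquad B_\beta=C(\beta N)^{d/2}Y^{s/2}.
$$

**Theorem 1:** Whatever the data and the earlier schedule, $m$ iterations at a constant $\beta$ bring the law of $\theta$ within $(1-1/B_\beta)^m$ of $p_\beta$ in total variation. For $\beta=C\ln(NY)$ with $C$ large enough, a draw from $p_\beta$ solves task 1 with probability at least $9/10$. Each of the three tasks can be solved in

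$$
N^{1+d/2}\,Y^{s/2}\,(\ln 2NY)^{O(1)}
$$

operations.

One may therefore cool geometrically, as in the experiments of [1], and then hold the final temperature.

## IV. STUDY OF THE LIKELIHOOD

In this section the alphabet is finite, $A\ge2$, and $s$ exceeds an absolute constant.

### A. Notation and the Reference Graph

For a letter $a$, let $T_\theta(a)$ be the matrix with entries $\pi_{ij}f_j(a)$. For a word $w$, let $T_\theta(w)$ be the product of these matrices along $w$, and let $\bar p_\theta(w)$ be its largest row sum. We write $\|\cdot\|$ for the Frobenius norm. Both $\bar p_\theta$ and $\|T_\theta\|$ are submultiplicative, and

$$
\bar p_\theta(w)\le\min\{1,\sqrt s\,\|T_\theta(w)\|\},\qquad \|T_\theta(w)\|\le\sqrt s .
$$

Given a word $c=c_1\cdots c_s$, label state $i$ with $c_i$. The *reference graph* consists of the cycle edges $(i,i+1)$, with indices modulo $s$, and a set $J$ of further edges called *jumps*. A path $i_0,\dots,i_m$ in this graph *spells* $c_{i_1}\cdots c_{i_m}$.

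We need six directed graphs on $\{1,\dots,6\}$, called *patterns*. Patterns 1 and 2 are permutations that generate the symmetric group. The others are as follows.

- Pattern 3: $\alpha\to\alpha$ and $\alpha\to\alpha+3$, for $\alpha\le3$.
- Pattern 4: the reverse of pattern 3.
- Pattern 5: $1\to1$, $1\to2$, $2\to3$, $3\to3$.
- Pattern 6: $2\to1$, $3\to1$.

**Lemma 1:** One can choose $c$, $J$, six states called *tracks* (track 1 being state $s$), $k+1$ jumps called *data jumps*, and words called *instructions*, with the following properties. There is one instruction $I_j$ for each pattern $j$, and one instruction $I_e$ for each data jump $e$.

(i) Every jump $(i,j)$ satisfies $c_j\ne c_{i+1}$ and $c_i\ne c_{j-1}$. The only path spelling $c$ goes once around the cycle, from $s$ to $s$.

(ii) Every path spelling an instruction ends at a track.

(iii) The paths between tracks that spell $I_j$ correspond one-to-one to the arrows of pattern $j$. Each uses two jumps, and its other edges leave states that have no outgoing jump.

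(iv) From each track, exactly one path spells $I_e$, and it is closed. From track 1 it uses three jumps, of which only $e$ is a data jump. From track 2 it uses no data jump and, for some $e$, at least four jumps.

(v) With absolute implied constants and $q=\min\{A-3,\lfloor\sqrt s\rfloor\}$,

$$
k=\begin{cases}(1-1/q)s^2-O(qs),&A\ge5,\\ s^2/9-O(s),&A\le4.\end{cases}\tag{1}
$$

### B. Forcing the Graph

We ignore the initial distribution for now. Let $\varepsilon=\varepsilon(\theta)$ be the sum of the $\pi_{ij}$ over non-edges and of the $f_i(a)$ over $a\ne c_i$. Put $\rho=\varepsilon+\sum_{e\in J}\pi_e$. Call $\theta$ *pure* if $\varepsilon=0$, and let $\bar\theta$ be the pure parameter with the same jump probabilities as $\theta$.

Write $x_{ij}=\ln\bar\pi_{ij}$ for each edge. We use $x=(x_e)_{e\in J}$ as coordinates for $\bar\theta$. A *form* is a formal integer combination of the $x_{ij}$ over all edges. It is *balanced* if, at each state, the incoming and outgoing coefficients have the same sum. The log-probability of a closed path is a balanced form.

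If $w$ begins and ends with $c$, then by Lemma 1(i) only the $(s,s)$ entry of $T_{\bar\theta}(w)$ can be nonzero. We denote its logarithm by $\Lambda(w)$. This quantity is additive under concatenation of such words.

The *training words* are $w_0=c$ and, for each jump $e=(i,j)$,

$$
w_e=c\,c\;c_1\cdots c_i\,c_j\cdots c_s\;c\,c .
$$

Reading forward up to $c_i$ and backward down to $c_j$, we see from Lemma 1(i) that exactly one path spells $w_e$. Its only jump is $e$. Hence the $\Lambda(w_e)$, $e\in J\cup\{0\}$, are an integer basis of the balanced forms.

Let $\tau>0$ be a small rational number, and let $\theta^\circ$ be the pure parameter with all jump probabilities equal to $\tau$. Values at $\theta^\circ$ carry the superscript $\circ$. Let $\mathcal B$ be the box of pure parameters with $\tau/2\le\pi_e\le2\tau$ for all $e\in J$. Let $(m_i)$ be the stationary measure of $\theta^\circ$, normalized by $m_s=1$, and define

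$$
F(x)=\sum_{\text{edges}}m_i\pi^\circ_{ij}x_{ij}=\sum_{e\in J\cup\{0\}}\varphi_e\Lambda(w_e).
$$

Since $m_i=1+O(\tau)$, the rational weights satisfy $\varphi_0=1+O(\tau)$ and $\varphi_e=\tau(1+O(\tau))$ for $e\in J$. The difference $F^\circ-F$ is a positive combination of the Kullback–Leibler divergences between the rows of $\pi^\circ$ and those of $\bar\pi$. Therefore

$$
F^\circ-F(x)\ge\kappa|x-x^\circ|^2\quad\text{on }\mathcal B.\tag{2}
$$

**Proposition 2:** Let $\tau$ be small enough. Let $y^0=w_0^{N_0}\prod_{e\in J}w_e^{N_e}$, where $N_e/M\to\varphi_e$ as $M\to\infty$ for each $e\in J\cup\{0\}$. For large $M$, every $\theta$ satisfies one of the following.

(a) $\ln\bar p_\theta(y^0)\le M(F^\circ-\tau^2)$.

(b) After a permutation of the states, $\rho\le1/4$, $\bar\theta\in\mathcal B$, and $\ln\|T_\theta(y^0)\|\le\Lambda(y^0)-M\varepsilon/2$.

### C. Programs

A *program* is a concatenation of instructions. Let $U(w)$ be the $6\times6$ submatrix of $T_{\bar\theta}(w)$ indexed by the tracks. By Lemma 1(ii), $U$ is multiplicative on programs. A program *realizes* a matrix $X$ if $U(w)=e^\mu X$ for some form $\mu$.

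**Lemma 2:** Let $\tau$ be small enough. There are balanced forms $\ell_0,\dots,\ell_k$ and forms $\mu_1,\mu_2,\mu_3$ with the following properties.

(i) The gradients of $\ell_0,\dots,\ell_k$ at $x^\circ$ are linearly independent, and $\ell_0\ge1$ on $\mathcal B$.

(ii) For each track, each $i$ and each sign, a program realizes the diagonal matrix with $e^{\pm\ell_i}$ on that track and $1$ elsewhere.

(iii) For any integer combinations $z_1,z_2,z_3$ of the $\ell_i$, a program realizes

$$
\operatorname{diag}(\chi(z_1),\chi(z_2),\chi(z_3),0,0,0),\qquad \chi(z)=\prod_{j=1}^3(1+e^{z+\mu_j})(1+e^{z-\mu_j}).
$$

From now on $\tau$ is fixed. With $z_+=\max\{z,0\}$, we have, uniformly on $\mathcal B$,

$$
\ln\chi(z)=6z_++O(e^{-|z|}).\tag{3}
$$

### D. Flattening the Likelihood

Fix a clause width and a rational $\eta>0$. Constants may depend on both. Consider a formula with $\nu$ variables and $D\ge1$ distinct clauses, so that $D=\nu^{O(1)}$. By adding variables, we may assume that $k$ divides $\nu$. Set

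$$
n=2^{\nu/k},\quad R=\lceil\sqrt\nu\,\rceil,\quad W=2DR^2,\quad P=nWR,
$$

$$
L=\lceil P^{1+\eta}\rceil,\quad \delta=P/L,\quad M=C_0L^2 .
$$

Here $C_0$ is a large fixed integer such that all the $C_0\varphi_e$ are integers. All statements below are for large $\nu$. Note that $\delta$ is exponentially small in $\nu$, whereas $D$ and $e^{O(R)}$ are $2^{o(\nu)}$.

For $1\le i\le k$, choose an integer $o_i$ within $1$ of $L\ell_i^\circ/\ell_0^\circ$, and put

$$
t_i=L\,\ell_i/\ell_0-o_i,\qquad u=(t-t^\circ)/L .
$$

The map $u$ does not depend on $L$.

For $a\in\mathbb Z^k$ and integers $h_1,h_2,h_3$, the *kink* $K(a;h_1,h_2,h_3)$ is the program of Lemma 2(iii) with $z_\alpha=\ell_0(a\cdot t-h_\alpha)$. In every kink that we use, $a$ belongs to a fixed finite set, and the $h_\alpha$ are within $R$ of an integer *reference position* $h$ with $|h|\le P$. Appendix B specifies the order of the instructions, which matters for Proposition 3. A kink has length $O(L)$.

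**Lemma 3:** Let $Q=(F^\circ-F)/\ell_0$. There are an analytic function $G$ near $0\in\mathbb R^k$, a finite set $\mathcal A\subset\mathbb Z^k$ containing the unit coordinate vectors, and polynomials $g_a$, $a\in\mathcal A$, all independent of the formula, such that the following hold.

(i) $Q\ge G(u)$ near $x^\circ$. Each small value of $u$ is attained, with $Q=G(u)$, at a point satisfying $|x-x^\circ|=O(|u|)$.

(ii) $g_a(0)=g_a'(0)=0<g_a''(0)$, and $MG(u)=M\sum_a g_a(a\cdot u)+O(1)$ for $u=O(\delta)$.

The coefficients of the $g_a$ can be computed in time polynomial in the number of digits required.

Define

$$
\tilde g_a(v)=\frac M6\,g_a\!\Big(\frac{v-a\cdot t^\circ}{L}\Big)-\frac{Dv^2}{2W}\,\mathbf 1\{a\text{ is a unit coordinate vector}\}.\tag{4}
$$

The last term leaves room for the clauses. At each integer $h\in[-P,P]$, let $\psi_a(h)$ be an integer within $1$ of $\tilde g_a(h)$. Interpolate linearly, and extend the two outermost segments to infinity. For $|h|<P$, let $n_{a,h}$ be the increase in the slope of $\psi_a$ at $h$. The *flattening words* consist of $n_{a,h}$ copies of $c\,K(a;h,h,h)\,c$ for each $a$ and $h$.

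**Lemma 4:** The $n_{a,h}$ are bounded nonnegative integers, and $\psi_a(v)=O(1+P|v|)$. We have $\psi_a(v)=\tilde g_a(v)+O(1)$ for $|v|\le P$, and $\psi_a(v)\le\tilde g_a(v)+O(1)$ for $v=O(P)$. On $\mathcal B$, the sum of $\Lambda$ over the flattening words equals

$$
\mu+6\ell_0\sum_a\psi_a(a\cdot t)+O(1),
$$

where $\mu$ is a balanced form with coefficients $O(PL)$.

### E. Encoding the Formula

Split the variables into $k$ equal groups, and number the assignments of each group $0,\dots,n-1$. A complete assignment is then a vector $\mathbf j\in\{0,\dots,n-1\}^k$. We say that $t$ *encodes* $\mathbf j$ if $|t-W\mathbf j|_\infty\le W/4$.

Let $\Delta(v)$ be the distance from $v$ to $\{0,W,\dots,(n-1)W\}$, and put

$$
\zeta(v)=\sum_{j=1}^{n-1}\big(v-(j-\tfrac12)W\big)_+=\max_{0\le j<n}\big(jv-\tfrac12Wj^2\big)=\frac{v^2-\Delta(v)^2}{2W}.\tag{5}
$$

Fix a clause and a group $i$. Let $\sigma_i(j)=1$ if assignment $j$ of that group makes a literal of the clause true, and let $\sigma_i(j)=0$ otherwise. The penalties of the first three tracks are

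$$
b_1(j)=R\sigma_i(j),\qquad b_2(j)=R(1-\sigma_i(j)),\qquad b_3(j)=0 .
$$

The program $X_i$ first multiplies each track $\alpha\le3$ by $e^{-6b_\alpha(0)\ell_0}$, using Lemma 2(ii). Then, for $j=1,\dots,n-1$ in order, it runs the kink in the $i$th coordinate direction with reference position $(j-\frac12)W$ and

$$
h_\alpha=(j-\tfrac12)W+b_\alpha(j)-b_\alpha(j-1).
$$

The *clause word* is $c\;I_5X_1\,I_5X_2\cdots I_5X_k\,I_6\;c$.

**Lemma 5:** On $\mathcal B$, a clause word $w$ satisfies

$$
\Lambda(w)=\mu+6\ell_0\sum_i\zeta(t_i)+E_w ,
$$

where $\mu$ is a balanced form with coefficients $O(nL)$, and $E_w=O(R)$. Suppose also that $|x-x^\circ|=O(\delta)$ and that $t$ encodes $\mathbf j$. Then $E_w=O(\delta+e^{-R})$ if $\mathbf j$ satisfies the clause, and $E_w\le-5R$ otherwise.

A parameter that is not pure lets the chain change tracks in the middle of a program. The next result limits what it can gain by doing so.

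**Proposition 3:** If $\bar\theta\in\mathcal B$, every flattening word or clause word $w$ satisfies

$$
\ln\|T_\theta(w)\|\le\Lambda(w)+|w|\,\varepsilon\,e^{CR}.
$$

We now assemble the data. The flattening and clause words have total length $O(PL)=O(\delta M)$. The sum of their forms $\mu$ in Lemmas 4 and 5 equals $\sum_eN_e'\Lambda(w_e)$ for integers $N_e'=O(\delta M)$. Take $N_e=M\varphi_e-N_e'$ in Proposition 2, and let $y$ be $y^0$ followed by all the flattening and clause words. The forms $\mu$ cancel, and on $\mathcal B$ we obtain

$$
\Lambda(y)=MF+6\ell_0\Big[\sum_a\psi_a(a\cdot t)+D\sum_i\zeta(t_i)\Big]+\sum_wE_w+O(1).\tag{6}
$$

**Theorem 2:** Fix $\xi>0$ and take $\eta<\xi/2$. The word $y$, and the number $V=MF^\circ$ to within $1$, can be computed from the formula in time $O(2^{(2+\xi)\nu/k})$. For large $\nu$, the following hold.

(i) Every satisfying assignment is encoded by a pure parameter in $\mathcal B$ with $\Lambda(y)\ge V-R$.

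(ii) If $\theta$ is any $s$-state parameter with $\ln\bar p_\theta(y)>V-2R$, then after a permutation of the states $\rho\le1/4$, $\bar\theta\in\mathcal B$, and $t$ encodes a satisfying assignment.

## V. APPLICATIONS

### A. Models with a Finite Alphabet

**Theorem 3:** Assume SETH, and let $k$ be as in (1). Let $0\le\gamma<1$ and $1\le\omega<(1-\gamma)k/2$. No algorithm with running time $O(N^\omega)$ can compute the maximum log-likelihood to within $N^\gamma$, or return a parameter that attains it to within $N^\gamma$. None of tasks 1–3 can be solved in time $O(N^\omega)$ with $\omega<k/2$.

Under ETH alone, none of these tasks can be solved in time $C(s)N^{o(s^2)}$ for any function $C(s)$, even when $A=2$.

Under SETH, the optimal exponent for each task therefore lies between $k/2$ and $1+d/2$. Both bounds are $(\frac12+o(1))s^2$ when $A\to\infty$ and $A=o(s)$. For binary data, the lower bound is $s^2/18-O(s)$.

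The construction also has an unconditional consequence.

**Corollary 1:** For every $\xi>0$, there are arbitrarily long sequences whose likelihood has a superlevel set with at least $N^{k/2-\xi}$ connected components that each contain a local maximum.

### B. Markov-Modulated Poisson Processes

For any one of the three tasks, let $\omega(s)$ be the infimum of the exponents $\omega$ such that the task can be solved in time $O(N^\omega)$ for all data with counts at most $N$.

**Theorem 4:** Theorem 3 holds for the Poisson family with $k=s^2-O(s^{3/2})$, even for counts of size $O(\ln^2N)$. Consequently, under SETH,

$$
\tfrac12s^2-O(s^{3/2})\le\omega(s)\le\tfrac12(s+1)^2,
$$

where the implied constant is absolute.

## VI. CONCLUSION

Under SETH, global estimation of a Markov-modulated Poisson process costs a factor of about $\sqrt N$ for each parameter. A small modification of the annealing algorithm of [1] attains this cost, and no algorithm improves the exponent to leading order. Posterior simulation and the marginal likelihood have the same exponent to leading order.

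These are worst-case statements. The lower bounds use specially constructed data and require $s$ to be large, so they do not limit what can be done on data generated by the model. For a fixed alphabet the leading constant remains undetermined. In the binary case it lies between $1/18$ and $1/2$.

## APPENDIX A
## THE REFERENCE GRAPH

We construct the graph and prove Lemma 1.

We use short words called *blocks*: some *digits*, and two words $\mathsf Z$ and $\mathsf H$.

- If $A\ge5$, the digits are the letters $1,\dots,q$, while $\mathsf Z$ and $\mathsf H$ are the letters $q+1$ and $q+2$.
- If $A\le4$, the digits are $11$ and $101$, while $\mathsf Z=1001$ and $\mathsf H=10001$.

In both cases the blocks form a prefix code. The word $c$ starts with at least five zeros. It continues with the following *pieces*, separated by $0000$, with hub 1 placed last.

- Six *hubs*, each spelling $\mathsf H$. Track $\alpha$ is the last state of hub $\alpha$.
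- One *control piece* spelling $\mathsf Z^j$ for each arrow of each pattern $j$.
- For each $\alpha\ge2$ and each digit, one *bypass piece* of $\alpha$ spelling that digit.
- One *data piece*, spelling $(12\cdots q)^m$ if $A\ge5$ and $(101)^m$ otherwise.

We take $m$ as large as possible and put the remaining states in the initial run of zeros. The data piece has $s-O(q)$ states if $A\ge5$, and $s-O(1)$ states otherwise.

A jump between two pieces goes from the last state of the first to the first state of the second. We include the following such jumps.

- For each arrow $\alpha\to\alpha'$ of each pattern: from hub $\alpha$ to its control piece, and from that piece to hub $\alpha'$.
- From hub 1 to the data piece, and back.
- For each $\alpha\ge2$: from hub $\alpha$ to each of its bypass pieces and back, and between all ordered pairs of its bypass pieces, equal or not.

The data jumps lie inside the data piece. If $A\ge5$, they are all pairs $(i,j)$ with $j\not\equiv i+1\pmod q$. Otherwise, they go from the first letter of any copy of $101$ to the last letter of any copy. There are $(1-1/q)(mq)^2$ and $m^2$ of them, respectively, which gives (v).

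*Proof of (i).* Both ends of every jump have nonzero labels. For data jumps with $A\ge5$, the inequalities follow from $j\not\equiv i+1$. For all other jumps, $c_{i+1}=c_{j-1}=0$. Since jumps avoid the label $0$, a path spelling $c$ must begin by traversing the unique longest run of zeros, and so it starts at $s$. The inequality $c_j\ne c_{i+1}$ then keeps it on the cycle.

*Proof of (ii).* Only a hub can spell $\mathsf H$. In the binary case, this is because maximal runs of exactly three zeros occur nowhere else.

*Proof of (iii) and (iv).* An instruction contains no $0000$ and ends with a nonzero letter. A path that spells it from a track therefore avoids the zeros between pieces. Each piece spells blocks of its own type. In particular, the data piece spells digits even when data jumps are used. Since the blocks form a prefix code, the path must follow the unique parsing of the instruction. Taking $I_j=\mathsf Z^j\mathsf H$ gives (iii).

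For a data jump $e=(i,j)$, let $I_e$ consist of the data piece up to $i$, then the data piece from $j$ on, and then $\mathsf H$. This is a sequence of digits followed by $\mathsf H$. From a track $\alpha\ge2$, these digits determine the bypass pieces. The number of jumps is one more than the number of digits, and so it is at least four for a suitable $e$. From track 1, the path must cross the data piece from its first state to its last. By (i), it is determined forward up to $i$ and backward down to $j$. This proves (iv). ∎

## APPENDIX B
## CONSTRUCTION OF THE PROGRAMS

We prove Lemma 2 and specify the kinks.

*The forms.* By Lemma 1(iv), $U(I_e)=\operatorname{diag}(e^{\mu_{e,1}},\dots,e^{\mu_{e,6}})$ for balanced forms $\mu_{e,\alpha}$. Put $\ell_e=6(\mu_{e,1}-\mu_{e,2})$.

On $\mathcal B$, the log-probability of a cycle edge and its gradient are $O(\tau)$. Hence the Jacobian of $(\ell_e)$ with respect to the data-jump coordinates is $6I+O(\tau)$, which is invertible. If the path from track 2 uses at least four jumps, then $\ell_e\ge6\ln(1/\tau)-O(1)\ge1$. Give such an $e$ the index $0$, and number the other data jumps $1,\dots,k$. This proves (i).

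*Diagonal matrices.* Call a matrix *monomial* if it is obtained from a permutation matrix by replacing each $1$ with the exponential of a form. Products of $U(I_1)$ and $U(I_2)$ are monomial, and every permutation occurs among them.

If a monomial matrix $X$ is realized, choose such a product $X'$ so that the permutation of $XX'$ is a 6-cycle. Then $(XX')^6$ is scalar, so the program for $X'(XX')^5$ realizes $X^{-1}$. By conjugation, we can therefore permute the entries of any realized diagonal matrix.

Multiply $U(I_e)$ by its inverse with the first two entries exchanged. This realizes $\operatorname{diag}(e^{\ell_e/6},e^{-\ell_e/6},1,1,1,1)$. Move the two nontrivial entries to positions $(\alpha,\alpha')$, and take the product over all $\alpha'\ne\alpha$. Up to a scalar, the result has $e^{\ell_e}$ on track $\alpha$ and $1$ elsewhere. Its inverse is also realized. This proves (ii).

*Kinks.* A *pass* consists of $I_3$, a program realizing a diagonal matrix $X$, and $I_4$. It realizes a diagonal matrix with entries

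$$
v_jX_{jj}+v_{j+3}X_{j+3,j+3}\qquad(j\le3)
$$

and zeros elsewhere, where the $v_j$ are exponentials of fixed forms.

Use six passes, two for each cyclic permutation of tracks $1,2,3$, the permutation being applied by conjugation. When track $\alpha$ occupies position $j$, put the factor $e^{z_\alpha}$ on $j$ in one pass and on $j+3$ in the other. Track $\alpha$ receives

$$
\prod_{j=1}^3(v_je^{z_\alpha}+v_{j+3})(v_j+v_{j+3}e^{z_\alpha})=v_1\cdots v_6\,\chi(z_\alpha),
$$

where $\mu_j=\ln(v_j/v_{j+3})$. This proves (iii).

*Order of the instructions.* For a kink with reference position $h$, define its *reference exponent*

$$
z=\ell_0(a\cdot t-h)=L\sum_ia_i\ell_i-h'\ell_0,\qquad h'=a\cdot o+h=O(L).
$$

In each pass, the diagonal part begins with $L$ *rounds*. Round $m$ multiplies each of the three chosen tracks by

$$
\exp\Big(\sum_ia_i\ell_i-\big(\lfloor mh'/L\rfloor-\lfloor(m-1)h'/L\rfloor\big)\ell_0\Big).
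$$

The corrections $e^{(h-h_\alpha)\ell_0}$ are applied after the rounds.

Each round has bounded length, and only $O(R)$ letters of a kink lie outside its rounds. Up to their scalar factors, any $m$ consecutive rounds multiply three tracks by $e^{mz/L+O(1)}$ and the other three by $1$. ∎

## APPENDIX C
## PROOFS

**Proof of Proposition 1:** Fix $\theta$, and put

$$
H(\theta')=p(\theta')\exp\mathbb E[\ln p(y,r|\theta')\mid y,\theta].
$$

Jensen's inequality gives the usual EM bound $p(\theta'|y)/p(\theta|y)\ge H(\theta')/H(\theta)$. Raising it to the power $\beta$ and integrating over $\theta'$ yields

$$
p_\beta(\theta)\le H(\theta)^\beta\Big/\int H^\beta .\tag{7}
$$

The right side is a product of Dirichlet and Gamma densities, evaluated at $\theta$.

Each Dirichlet factor has parameters $1+m_1,\dots,1+m_l$, with $m_j\ge0$ and $m=\sum m_j=O(\beta N)$. Its density at $(v_j)$, multiplied by $\prod\sqrt{v_j}$, is at most

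$$
\frac{\Gamma(m+l)}{\prod_j\Gamma(m_j+1)}\cdot\frac{\prod_j(m_j+\frac12)^{m_j+1/2}}{(m+l/2)^{m+l/2}}\le C(1+m)^{(l-1)/2},
$$

by Stirling's formula.

Each Gamma factor $g$ has shape $1+m\ge1$ and rate $b=O(\beta N)$, with $(m+2)/b\le CY$. Stirling's formula gives $\sqrt\lambda\,g(\lambda)\le C\sqrt b$. Moreover, $\lambda^2g(\lambda)$ decreases for $\lambda\ge(m+2)/b$. Hence $g$ is at most $C\sqrt{bY}$ times the corresponding factor of $\varpi$. Multiplying these bounds proves the proposition. ∎

**Proof of Theorem 1:** Both moves preserve $p_\beta$. For the first, this follows because its proposal is reversible for the posterior [1, Lemma 1]. By Proposition 1, the accepted transitions of the second move have density

$$
p_\beta(\theta')\min\Big\{\frac{\varpi(\theta')}{p_\beta(\theta')},\frac{\varpi(\theta)}{p_\beta(\theta)}\Big\}\ge\frac{p_\beta(\theta')}{B_\beta}.
$$

This minorization gives the total variation bound. Taking $\beta=1$ solves task 2.

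Let $p^*$ be the maximum of the posterior density, and put $Z(\beta)=\int(p(\theta|y)/p^*)^\beta d\theta$. Under $p_\beta$, the set $\{p(\theta|y)<p^*/e\}$ has probability at most $e^{1-\beta}Z(1)/Z(\beta)$.

The posterior means of the intensities are $O(Y)$. By Markov's inequality, half of the posterior mass lies in a set of volume $O(Y^s)$, so $Z(1)=1/p^*=O(Y^s)$. The densities in (7) are bounded by $(\beta N)^{O(1)}$, and so is $1/Z(\beta)=\max p_\beta$. Thus $\beta=C\ln(NY)$ suffices for task 1.

For task 3, average $p(y|\theta)p(\theta)/\varpi(\theta)$ over $O(B_1)$ independent draws from $\varpi$. Each term has mean $p(y)$ and variance at most $B_1p(y)^2$, so Chebyshev's inequality applies. ∎

**Proof of Proposition 2:** In this proof the constants do not depend on $\tau$.

*Step 1: parameters near the cycle.* Suppose that $\rho<\rho_0$, where $\rho_0\le1/4$ is a small constant. Expand $T_\theta(w_e)$ over all state sequences. A *defect* is a step off the cycle, or an emission different from the label of the state. It is *illegal* unless it is a jump. A defect has probability at most $\rho$, and an illegal one has probability at most $\varepsilon$. Every sequence other than the unique path spelling $w_e$ has an illegal defect.

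For $w_0$, that path has weight at most $e^{\Lambda(w_0)-\varepsilon}$. Any other sequence from $s$ to $s$ has at least two steps off the cycle, since a single one would shift its phase. All other entries of the matrix are $O(\varepsilon)$. Hence

$$
\ln\|T_\theta(w_0)\|\le\Lambda(w_0)-\varepsilon+C\varepsilon\rho\le-\rho(1-C\rho).\tag{8}
$$

For $e=(i,j)$, consider a sequence with at most one defect. One of the first two copies of $c$, and one of the last two, are read without defect, and hence from $s$ to $s$. Their distance is not a multiple of $s$, so the defect is a step off the cycle between them. It cannot occur after the junction $c_ic_j$, because $c_j\ne c_{i+1}$. It cannot occur before it, because $c_i\ne c_{j-1}$. So the sequence is the path spelling $w_e$. Consequently

$$
\|T_\theta(w_e)\|\le e^{\Lambda(w_e)}+C\varepsilon\rho,\qquad (1-C\rho)\pi_e\le e^{\Lambda(w_e)}\le\pi_e .\tag{9}
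$$

*Step 2: parameters far from the cycle.* Suppose that $\bar p_\theta(cc)=1$, and start the chain from a state attaining this value. For $1\le m\le s+1$, let $S_m$ be the set of states that have positive probability at time $m$. Starting with its own emission, a state in $S_m$ produces the $m$th rotation of $c$ with probability one.

The $s$ rotations are distinct by Lemma 1(i). Hence $S_1,\dots,S_s$ are disjoint singletons, and $S_{s+1}=S_1$. Thus $\rho=0$ after a permutation of the states.

By compactness, if $\rho\ge\rho_0$ under every permutation, then $\bar p_\theta(cc)\le e^{-\kappa}$. In this case $\ln\bar p_\theta(y^0)\le-\kappa\lfloor N_0/2\rfloor$. On the other hand,

$$
F^\circ=|J|\tau(\ln\tau-1)+O(\tau^2\ln(1/\tau)),\tag{10}
$$

so (a) holds when $\tau$ is small.

*Step 3: conclusion.* Suppose that $\rho<\rho_0$ and that (a) fails. By (8) and (9),

$$
\frac1M\ln\|T_\theta(y^0)\|\le(1-C\tau)\Big[-\rho(1-C\rho)+\tau\sum_{e\in J}\ln(\pi_e+C\rho^2)\Big].
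$$

Write $\rho=\tau z$ and $\pi_e=\tau z_e$. For large $M$, comparison with (10) gives

$$
-z(1-C\rho)+\sum_{e\in J}\ln(z_e+C\rho z)\ge-|J|-O(\tau\ln(1/\tau)).
$$

The left side is at most $-z/2+|J|\ln(2z)$. Hence $z=O(1)$ and $\rho=O(\tau)$.

Put $z_e'=z_e+C\rho z=z_e+O(\tau)$. Since $z\ge\sum z_e$, we obtain

$$
\sum_{e\in J}(z'_e-1-\ln z'_e)=O(\tau\ln(1/\tau)).
$$

For small $\tau$, this forces $\bar\theta\in\mathcal B$. Now (9) gives $\ln\|T_\theta(w_e)\|\le\Lambda(w_e)+O(\varepsilon)$, and there are $O(\tau M)$ training words with $e\in J$. Together with (8), this yields

$$
\ln\|T_\theta(y^0)\|\le\Lambda(y^0)-M\varepsilon(1-O(\tau)),
$$

which implies (b). ∎

**Proof of Lemma 3:** By Lemma 2(i), $u$ can be completed to analytic coordinates $(u,u')$ near $x^\circ$, where $u'$ consists of some components of $x-x^\circ$. By (2), $Q$ has a nondegenerate minimum, equal to zero, at $x^\circ$. Let $G(u)$ be its local minimum over $u'$. The implicit function theorem gives (i), and shows that $G$ is analytic with a nondegenerate minimum $G(0)=0$.

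Choose an integer $l\ge2+2/\eta$, so that $M\delta^{l+1}=O(1)$. It suffices to represent the Taylor polynomial of $G$ of degree $l$.

Let $\mathcal A_0=\{0,\dots,l\}^k\setminus\{0\}$. For $2\le j\le l$, the powers $(a\cdot u)^j$, $a\in\mathcal A_0$, span the homogeneous polynomials of degree $j$. Indeed, a linear functional that annihilates them defines a polynomial in $a$ of degree at most $l$ that vanishes on the whole grid, and is therefore zero. This handles the terms of degree at least three.

Let $G_2$ be the quadratic term. Choose a rational $\kappa>0$ such that $G_2-\kappa\sum_{\mathcal A_0}(a\cdot u)^2$ is positive definite, and approximate this difference by a rational positive definite quadratic form. Completing squares writes the latter as a positive combination of squares $(a\cdot u)^2$ with $a\in\mathbb Z^k$. Add these vectors to $\mathcal A_0$ to obtain $\mathcal A$. If the approximation is close enough, its error is a combination of the squares indexed by $\mathcal A_0$, with coefficients smaller than $\kappa$ in absolute value. Every $a\in\mathcal A$ then has a positive quadratic coefficient, which proves (ii).

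All the coefficients obtained are fixed rational functions, over $\mathbb Q$, of the numbers $\ell_i^\circ$. These are logarithms of rational numbers, which gives the last assertion. ∎

**Proof of Lemma 4:** For $v=O(P)$, the argument of $g_a$ in (4) tends to zero. Also $D/W\le1$. If $C_0$ is large, we therefore have $4\le\tilde g_a''(v)\le C$ in this range.

Rounding changes a second difference by at most $4$, so $0\le n_{a,h}\le C$. Linear interpolation has error $O(1)$ on $[-P,P]$. The rightmost slope of $\psi_a$ is at most

$$
\tilde g_a(P)-\tilde g_a(P-1)+2\le\tilde g_a'(P).
$$

By convexity, $\psi_a(v)\le\tilde g_a(v)+1$ for $P\le v=O(P)$. The left side is symmetric. We have $\psi_a(0)=O(1)$, and all slopes are $O(P)$, which gives the global bound.

A flattening word $w$ satisfies $e^{\Lambda(w)}=e^{\mu'}\chi(\ell_0(a\cdot t-h))$ for a form $\mu'$. This is an identity between Laurent polynomials in the edge probabilities, with nonnegative coefficients. Since the expansion of $\chi$ contains the term $1$, the factor $e^{\mu'}$ is the weight of a closed path. Thus $\mu'$ is balanced, with coefficients $O(L)$.

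By (3), the logarithms of the factors $\chi$ sum to

$$
6\ell_0\sum_{a,h}n_{a,h}(a\cdot t-h)_++O(1),
$$

because the errors decay geometrically in $|a\cdot t-h|$. Finally, $\psi_a(v)-\sum_hn_{a,h}(v-h)_+$ is affine, with integer slope $O(P)$ and integer intercept $O(P^2)$. Evaluated at $a\cdot t$ and multiplied by $\ell_0$, it is an integer combination of the $\ell_i$ with coefficients $O(PL)$. We absorb these terms into $\mu$. ∎

**Proof of Lemma 5:** Consider any run of consecutive kinks in $X_i$. At most one reference position is within $R$ of $t_i$. For the kinks to the left of $t_i$, the shifts $b_\alpha(j)-b_\alpha(j-1)$ telescope. Hence, by (3), on each track $\alpha\le3$,

$$
\sum_{\text{run}}\ln\chi(z_\alpha)=6\sum_{\text{run}}z_++O(R),\tag{11}
$$

where $z$ denotes the reference exponent of each kink.

Up to its scalar factor, $X_i$ therefore multiplies track $\alpha$ by $\exp(6\ell_0\zeta(t_i)+O(R))$. If $|t_i-Wj_i|\le W/4$, then exactly the first $j_i$ kinks lie to the left of $t_i$, and none is within $W/8$ of it. In that case the factor is

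$$
\exp\big(6\ell_0[\zeta(t_i)-b_\alpha(j_i)]+O(e^{-W/8})\big).
$$

Patterns 5 and 6 leave exactly $k$ routes from track 1 back to track 1. Route $i$ uses track 1 before $X_i$, track 2 during $X_i$, and track 3 afterward. By Lemma 1(iii), its $k+1$ control instructions have total weight $\tau^{2(k+1)}e^{O(|x-x^\circ|)}$.

Let $e^\mu$ be the product of this weight for route 1, the scalar factors of the $X_i$, and the weights of the two copies of $c$. As in the preceding proof, $\mu$ differs from the log-weight of a closed path by a multiple of $\ell_0$, with an integer coefficient $O(R)$. So $\mu$ is balanced, with coefficients $O(nL)$. The general bound $E_w=O(R)$ follows.

If $|x-x^\circ|=O(\delta)$ and $t$ encodes $\mathbf j$, then

$$
e^{E_w}=\sum_{i=1}^k\exp\Big(-6\ell_0R\Big[1-\sigma_i(j_i)+\sum_{i'<i}\sigma_{i'}(j_{i'})\Big]+O(\delta+e^{-R})\Big).
$$

The bracket vanishes exactly when $i$ is the first group that satisfies the clause. Otherwise it is at least one. Since $\ell_0\ge1$, both remaining assertions follow. ∎

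**Proof of Proposition 3:** We give each letter of $w$ a real *budget*. Consider a kink with reference exponent $z$ and scalar factor $e^{\mu'}$. The last letter of a round with scalar factor $e^\mu$ receives $\mu+z_+/L=O(1)$. The last letter of the kink receives the amount that brings the total for the kink to $\mu'+6z_+$. This amount is $O(R)$, since only $O(R)$ letters lie outside the rounds. All other letters receive zero.

Write $\operatorname{bud}(w')$ for the total budget of a contiguous subword $w'$ of $w$. We claim that

$$
\ln\|T_{\bar\theta}(w')\|\le\operatorname{bud}(w')+O(R),\qquad \Lambda(w)\ge\operatorname{bud}(w)-O(R).\tag{12}
$$

The second inequality follows from (3) and (11). For the first, split $w'$ into $O(1)$ parts of the following three types.

- A word of length $O(R)$. Its budget is $O(R)$, and its matrix has norm at most $\sqrt s$.
- A run of consecutive rounds in one pass. By Appendix B, $\ln\|U\|$ is at most its budget plus $O(1)$.
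- A run of consecutive complete kinks in one $X_i$. By (11), $\ln\|U\|$ is at most its budget plus $O(R)$.

Such a splitting exists because $k$ is fixed and only $O(1)$ kinks, near the ends of $w'$, need to be broken up. We can also arrange that each run is preceded, within $w'$, by a complete instruction. By Lemma 1(ii), the run is then entered at a track, so only its submatrix $U$ contributes. Submultiplicativity proves (12).

For each letter $a$, we have $T_\theta(a)\le T_{\bar\theta}(a)+3\varepsilon\mathbf 1\mathbf 1^{\mathsf T}$ entrywise. Expand the product along $w$. The term with no error factor has norm $e^{\Lambda(w)}$. A term with $m\ge1$ error factors contains at most $m+1$ unperturbed subwords, and omits $m$ letters whose budgets are $O(R)$. By (12), its norm is at most $e^{\Lambda(w)}(\varepsilon e^{CR})^m$. Summing over all terms gives

$$
\|T_\theta(w)\|\le e^{\Lambda(w)}(1+\varepsilon e^{CR})^{|w|}.\qquad∎
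$$

**Proof of Theorem 2:** The length of $y$ is $O(M)=2^{(2+2\eta+o(1))\nu/k}$. The basic programs and the polynomials $g_a$ are fixed. The forms $\mu$ are found by adding known integer vectors, and all real numbers are needed to only $O(\nu)$ digits. The construction therefore takes time $M\nu^{O(1)}$.

Suppose that $|x-x^\circ|=O(\delta)$, so that $t=O(P)$. Substituting (4), (5) and Lemmas 3 and 4 into (6) gives

$$
\Lambda(y)\le V-M\ell_0\,[Q-G(u)]-\frac{3\ell_0D}{W}\sum_i\Delta(t_i)^2+\sum_wE_w+O(1).\tag{13}
$$

This is an equality, up to $O(1)$, if $|a\cdot t|\le P$ for all $a\in\mathcal A$.

*Proof of (i).* Let $\mathbf j$ satisfy the formula. By Lemma 3(i), there is a point with $t=W\mathbf j$, $Q=G(u)$ and $|x-x^\circ|=O(\delta)$. At this point $|a\cdot t|=O(nW)\le P$. Equality in (13) and Lemma 5 give

$$
\Lambda(y)=V+O\big(1+D(\delta+e^{-R})\big)=V+O(1).
$$

*Proof of (ii).* Since $\bar p_\theta(y)\le\bar p_\theta(y^0)$, alternative (a) of Proposition 2 is impossible. Alternative (b) and Proposition 3 give

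$$
\ln\bar p_\theta(y)\le\Lambda(y)-M\varepsilon\big(\tfrac12-O(\delta e^{CR})\big)+O(1)\le\Lambda(y)+O(1).
$$

Hence $\Lambda(y)>V-3R$. We exclude three cases in turn.

First, suppose that $|x-x^\circ|\ge C_1\delta$. The bracket in (6) is $O(1+P|t|)$, and $|t|=O(1+L|x-x^\circ|)$. By (2),

$$
\Lambda(y)\le V-\kappa L^2|x-x^\circ|^2+CL^2\delta|x-x^\circ|+O(P+DR).
$$

If the constant $C_1$ is large, this is at most $V-P^2$, a contradiction. Thus (13) applies, and $Q\ge G(u)$.

Second, suppose that $\Delta(t_i)>W/4$ for some $i$. Then (13) gives $\Lambda(y)\le V-3DW/16+O(DR)<V-3R$, again a contradiction. Thus $t$ encodes an assignment.

Third, suppose that this assignment violates a clause. Then (13) and Lemma 5 give $\Lambda(y)\le V-5R+O(1)$, which is also impossible. ∎

**Proof of Theorem 3:** Increasing $\gamma$ slightly, we may assume that it is positive and rational. Given a formula, take $y$ from Theorem 2 and put $m=\lceil|y|^{\gamma/(1-\gamma)}\rceil$. Use the data $y^*=c_s\,y^m$. Their length satisfies $N=O(|y|^{1/(1-\gamma)})$ and $N^\gamma\le2m$.

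If the formula is satisfiable, start the parameter of Theorem 2(i) in state $s$. Its log-likelihood is at least $m(V-R)$. Otherwise every parameter satisfies

$$
\ln p(y^*|\theta)\le m\ln\bar p_\theta(y)\le m(V-2R).
$$

The gap $mR$ is at least $RN^\gamma/2$, and $R\to\infty$. So an approximation of the maximum to within $O(N^\gamma)$ decides the formula. A parameter attaining this accuracy does so too, because its log-likelihood can be evaluated to within $1$ by a forward pass in floating-point arithmetic.

The total running time is at most $2^{b\nu+o(\nu)}$, where

$$
b=\frac{(2+\xi)\,\omega}{(1-\gamma)k}.
$$

For small $\xi$ we have $b<1$, independently of the clause width. This contradicts SETH. If $\omega=o(s^2)$, then (1) shows that $b$ can be made arbitrarily small by fixing a large $s$. This contradicts ETH.

It remains to show that each of tasks 1–3 approximates the maximum log-likelihood $\mathcal L^*$ to within $O(\ln^2N)$. Let $\hat\theta$ attain $\mathcal L^*$. Consider the parameters whose probability vectors dominate, coordinatewise, $1-1/N$ times those of $\hat\theta$. On this set the log-likelihood is at least $\mathcal L^*-O(1)$. The set has bounded volume and prior mass at least $N^{-O(1)}$.

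It follows that both $\ln p(y^*)$ and $\max_\theta\ln[p(y^*|\theta)p(\theta)]$ are at least $\mathcal L^*-O(\ln N)$. Since $\ln p(y^*)\le\mathcal L^*$ and the prior density is bounded, this handles tasks 3 and 1. For task 2, the posterior probability that $p(y^*|\theta)\le e^{-3}p(y^*)$ is at most $e^{-3}$. ∎

**Proof of Corollary 1:** Apply Theorem 2 to a formula consisting of one tautological clause, and use the data $c_sy$. Let $\Omega$ be the compact set on which the log-likelihood is at least $V-R$.

By Theorem 2(ii), each point of $\Omega$ has a permutation of the states with $\rho\le1/4$, and an encoded assignment. The permutation is unique, because the rotations of $c$ are distinct. Classifying the points by permutation and assignment partitions $\Omega$ into finitely many disjoint compact sets.

By Theorem 2(i), at least $2^\nu$ of these sets are nonempty. The maximum of the likelihood on each of them is a local maximum. Since $N=O(2^{(2+\xi)\nu/k})$ with $\xi$ arbitrary, the result follows. ∎

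**Proof of Theorem 4:** Take $A=\lfloor\sqrt s\rfloor+3$, so that $k=s^2-O(s^{3/2})$. In $y^*$, replace each letter $a$ by the count $v_a=(a+1)^2\lceil\ln N\rceil^2$. Let $f(\cdot|\lambda)$ denote the Poisson distribution. The inequality $\ln v\le2(\sqrt v-1)$ gives

$$
\frac{f(v_a|\lambda)}{f(v_a|v_a)}\le\exp\big(-(\sqrt\lambda-\sqrt{v_a})^2\big).
$$

For all but at most one $a$, we have $|\sqrt\lambda-\sqrt{v_a}|\ge\frac12\ln N$. For large $N$, these ratios therefore sum to at most $1+1/N$. They are thus bounded by $1+1/N$ times a probability distribution on the alphabet.

Divide the Poisson likelihood by the known product of the factors $f(v_a|v_a)$ along the data. The result is at most $e$ times the maximum finite-alphabet likelihood of $y^*$. Conversely, given any pure parameter, the choice $\lambda_i=v_{c_i}$ attains at least its likelihood. The gap in the proof of Theorem 3 is therefore reduced by at most $1$.

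To treat tasks 1–3, note that the maximum-likelihood intensities $\hat\lambda_i$ may be taken between the smallest and largest counts. In the last part of that proof, add the constraints $\hat\lambda_i\le\lambda_i\le\hat\lambda_i+1/N$. The loss in log-likelihood remains $O(1)$, and the prior mass is at least $e^{-O(\ln^2N)}$. The argument then applies unchanged.

The upper bound follows from Theorem 1 with $Y\le N+1$, since $1+d/2+s/2=(s+1)^2/2$. ∎
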